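# Effective Resistance and Phase Transitions in Spectral Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Two arbitrary connected subnetworks are joined by independent external edges of probability $p$. Chen and Hero located the breakdown of spectral clustering in this model in terms of the algebraic connectivities of the subnetworks. Their analysis determines the critical value only for dense subnetworks. We treat dense and sparse subnetworks together, including those whose algebraic connectivity tends to zero. Under a spectral condition, we prove that the Fiedler vector is governed by an explicit deterministic Laplacian in which each external edge is placed in series with the resistances at its endpoints. This gives the critical value and a necessary and sufficient condition for an abrupt transition. For vertex-transitive subnetworks with comparable resistances, the spectral condition is itself necessary up to a logarithmic factor. The dense formula can be wrong by an unbounded factor: for two square tori it predicts a transition at $4\pi^2$ external edges, whereas the transition occurs at $(2\pi+o(1))\log n$ edges.

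## I. Introduction

Spectral clustering divides a network into two communities in three steps. It forms the graph Laplacian $L$, computes a Fiedler vector $y$ (a unit eigenvector orthogonal to $\mathbf 1$ for the second smallest eigenvalue $\lambda_2(L)$), and applies K-means to the entries of $y$.

Chen and Hero [1] studied this method when two arbitrary subnetworks, with sizes $n_1,n_2$ and Laplacians $L_1,L_2$, are joined by independent edges of probability $p$. Put $\mu=\min_k\lambda_2(L_k)$. They found that $y$ is nearly constant on each subnetwork below a critical value of $p$, and has vanishing mean on each subnetwork above it. They placed the critical value between

$$p_{\rm LB}=\frac{\mu}{\max(n_1,n_2)}\qquad\text{and}\qquad p_{\rm UB}=\frac{\mu}{\min(n_1,n_2)}. \tag{1}$$

These limits are taken with $p$ fixed, so they are informative when $\mu$ has the order of $n=n_1+n_2$. When $\mu=o(n)$ they say only that the critical value tends to zero. Yet (1) is applied in [1] to sparse networks, including a power grid. In lattices and similar networks $\mu$ tends to zero, and spectral clustering breaks down while almost every node still has no external edge.

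This paper determines what happens in that regime, by an argument that also covers the dense case. There are three results.

1. **An effective Laplacian (Theorem 1).** An external edge $(i,j)$ acts with conductance $1/(1+r_i+r_j)$, where $r_i$ is the resistance between $i$ and its own subnetwork. We prove this with a nonasymptotic error bound for arbitrary subnetworks.
2. **The critical value (Theorem 2).** When the error vanishes, the transition is abrupt if and only if these conductances are balanced in an explicit sense. If the $r_i$ are close to a number $R_k$ on subnetwork $k$, with $1+R_1\asymp1+R_2$, the critical value is
$$p^*\sim(1+R_1+R_2)\,\min_k\frac{\lambda_2(L_k)}{n_k}. \tag{2}$$
3. **A converse (Theorem 3).** If the relevant number of external edges is at most proportional to the number of slow modes of the subnetworks, there is no abrupt transition at any value of $p$.

Sec. III states these results. Sec. IV evaluates the critical value for special subnetworks, and Sec. V gives two counterexamples that delimit the theory. The main proofs are in the Appendix.

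## II. Related Works

Chen and Hero extended their bounds to several clusters in [2], assuming that $\mu/n$ has a positive limit. Radicchi and Arenas [3] found a related transition for deterministic interconnections. Random interconnections are treated in [4], [5] by a mean-field approximation, and a threshold for hierarchical graphons appears in [6]. Exact recovery by the Fiedler vector is known for the stochastic block model with logarithmic degrees [7]. For arbitrary clusters it is known under conditions that include a spectral gap of at least $\sqrt n$ [8].

The standard approach to random interconnections compares $L$ with $\mathbb EL$. Matrix concentration [9] justifies this when $\mu\gg\log n$, and gives the critical value $\min_k\lambda_2(L_k)/n_k$. We do not claim this special case as new. Relative concentration, as used in spectral sparsification [10], reaches further when all resistances are small. Our concern is the regime in which $\mathbb EL$ gives the wrong answer.

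The principle that many small perturbations act through their capacities comes from the "crushed ice" problem. See Kac [11], Rauch and Taylor [12], Papanicolaou and Varadhan [13], and Cioranescu and Murat [14]. Manifolds with many thin handles [15] are the closest continuum analogue of our model. Series-resistance corrections are also familiar from effective-medium calculations for resistor networks [16] and small-world networks [17].

We take this principle, and the use of local correctors, from that literature. The rigorous results there rely on Euclidean or Riemannian geometry. Here the subnetworks are arbitrary graphs, and the proof uses only positivity of the Green function, the maximum principle and matrix concentration.

## III. Network Model and Phase Transitions

### A. The model

The subnetworks are connected simple graphs on $V_1$ and $V_2$. As in [1], their sizes are comparable: $n_k\ge\eta n$ for a fixed $\eta>0$. For $e=(i,j)\in V_1\times V_2$, let $b_e=\mathbf e_i-\mathbf e_j$, and let the $\chi_e$ be independent Bernoulli($p$) variables. Then

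$$L=L_0+\sum_e\chi_eb_eb_e^T,\qquad L_0=L_1\oplus L_2 .$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The community vector $u$ equals $\sqrt{n_2/(nn_1)}$ on $V_1$ and $-\sqrt{n_1/(nn_2)}$ on $V_2$. Thus $b_e^Tu=\kappa:=\sqrt{n/(n_1n_2)}$ for every $e$. Let $W=\{\mathbf 1,u\}^\perp$, and let $P$ be the projection onto $W$. The matrix $\Lambda=\sum_eb_eb_e^T$ has eigenvalue $n$ on $u$ and eigenvalue $n-n_k$ on zero-sum vectors supported in $V_k$. In particular, $\|\Lambda\|=n$.

We measure detection by the overlap

$$q=(u^Ty)^2=1-|Py|^2 .$$

If $\lambda_2(L)$ is multiple, $y$ may be any Fiedler vector. The two phases of [1], in normalized form, are $q\to1$ and $q\to0$.

If $q\to1$, optimal K-means misclassifies $o(n)$ nodes. Indeed, it replaces $y$ by a nearest two-valued vector, which is within $2|y\mp u|$ of $\pm u$. If $q\to0$, the mean of $\sqrt n\,y$ on each subnetwork tends to zero.

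**Definition.** A sequence of models has an *abrupt transition at* $\hat p=\hat p_n>0$ if the following holds along every subsequence. Whenever $p\in[0,1]$ and $p/\hat p\to t\in[0,\infty)$, the overlap tends in probability to $1$ if $t<1$ and to $0$ if $t>1$.

### B. The effective Laplacian

Let $L_0^+$ be the pseudoinverse of $L_0$, and put $r_i=(L_0^+)_{ii}$. This is the energy of a unit electrical current that enters at $i$ and leaves uniformly over the subnetwork of $i$. Define

$$c_e=\frac1{1+r_i+r_j},\qquad M=\sum_ec_eb_eb_e^T,\qquad \bar L=L_0+pM .$$

The natural scale for $p$ is $p_0$, where

$$\rho=1+\min_ir_i,\qquad p_0=\frac{\mu\rho}n .$$

We have $\|p_0M\|\le\mu$. Also $p_0\le1$, because $r_i\le1/\mu$ and $\mu\le n/2$.

Let $\Pi_T$ be the spectral projection of $L_0$ for $[0,T\mu]$, and let $N(T)$ be its rank. For $T\ge1$ we have $N(T)\ge3$. The influence of one external edge on these slow modes is measured by

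$$\varepsilon=\frac\mu\rho\,\max_i\big((L_0^+)^2\big)_{ii}.$$

**Theorem 1.** *Fix $\eta,t_0>0$. There is a constant $C=C(\eta,t_0)$ with the following property. Let $p\le t_0p_0$, $T\ge2$ and $\theta\in(0,1)$, and put*

$$\gamma=\frac1T+T\varepsilon\log N(T^2).$$

*With probability at least $1-C\gamma^{1/3}/\theta$,*

$$|\lambda_2(L)-\lambda_2(\bar L)|\le\theta\mu\qquad\text{and}\qquad|Q_sy|^2\le\frac\theta s\quad\text{for all }s\in(0,1].$$

*Here $Q_s$ is the spectral projection of $\bar L$ for $[\lambda_2(\bar L)+s\mu,\infty)$.*

Letting $T$ grow slowly makes $\gamma\to0$, provided that

$$\varepsilon\log N(T)\to0\quad\text{for every fixed }T\ge1. \tag{A}$$

Under (A), $y$ is therefore asymptotic to the Fiedler vector of $\bar L$ whenever $\lambda_3(\bar L)-\lambda_2(\bar L)$ is at least of order $\mu$.

Condition (A) holds when $\mu\gg\log n$, since $\varepsilon\le1/\mu$. It also holds for many subnetworks with $\mu\to0$. Suppose, for example, that $(e^{-sL_k})_{ii}\le1/n_k+O(s^{-1-a})$ uniformly, for some fixed $a\in(0,1)$. This is the heat kernel decay typical of dimensions above two. Then

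$$\varepsilon\le\mu\int_0^\infty s\,e^{-\mu s/2}\,O(s^{-1-a})\,ds=O(\mu^a),$$

so (A) follows from $\mu^a\log n\to0$. Two-dimensional lattices also satisfy (A), as shown in Sec. IV.

### C. Existence and location of the transition

Let $\bar c$ be the average of the $c_e$, so that $u^TMu=n\bar c$. Put

$$\beta(p)=\min_{x\in W,\ |x|=1}x^T(L_0+pM)x .$$

The function $\beta(p)-n\bar cp$ is concave and equals $\mu$ at $p=0$. For $n>4$ it is eventually negative, because $\operatorname{tr}M=2n_1n_2\bar c<(n-2)n\bar c$. It therefore has a unique positive root $p^*$, given by

$$\frac1{p^*}=\max_{x\in W\setminus\{0\}}\frac{n\bar c\,|x|^2-x^TMx}{x^TL_0x}. \tag{3}$$

Always $p^*\ge p_0$. Finally, define the imbalance

$$\zeta=p_0\,|L_0^+Mu|\in[0,1].$$

The entries of $Mu$ are $\pm\kappa$ times the total conductances at the nodes. So $\zeta$ measures how strongly these totals correlate with the slow modes.

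**Theorem 2.** *Assume (A).*

*(a) If $\zeta\to0$ and $p^*=O(p_0)$, there is an abrupt transition at $p^*$. Moreover, for $p=O(p^*)$,*

$$\lambda_2(L)=\min\{n\bar cp,\ \beta(p)\}+o_P(\mu).$$

*(b) If $\zeta\not\to0$, there is no abrupt transition at any value.*

Below the transition, the algebraic connectivity thus has slope $n\bar c$ in $p$, in place of the slope $n$ of the dense case.

The next result shows that a condition like (A) is needed. Define the effective number of slow modes by

$$D=\mu^2\operatorname{tr}\big((L_0^+)^2\big)=\sum_{k=1}^2\sum_{j\ge2}\Big(\frac{\mu}{\lambda_j(L_k)}\Big)^2 .$$

At $p=p_0$, the expected number of external edges has order $n\mu\rho$.

**Theorem 3.** *Suppose that $\max_ir_i=O(\rho)$ and $n\mu\rho=O(D)$. Then there is a constant $C$ such that*

$$\frac{p}{Cp_0}\le\mathbb E(1-q)\le\frac{Cp}{p_0}\qquad\text{for all }p\le\frac{p_0}C .$$

*In particular, there is no abrupt transition at any value.*

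## IV. Critical Value for Special Subnetworks

Formula (3) simplifies when the resistances are nearly constant, apart from a set that carries little mass of the slow modes.

**Corollary 1.** *Let $R_1,R_2\ge0$ be $O(\rho)$. Suppose that there is a set $F$ of nodes such that*

- *$r_i=R_k+o(\rho)$ uniformly over $i\in V_k\setminus F$, for $k=1,2$;*
- *$\sum_{i\in F}(\Pi_T)_{ii}\to0$ for every fixed $T$.*

*Then $p^*$ satisfies (2). If (A) also holds, there is an abrupt transition at $p^*$.*

For vertex-transitive subnetworks, everything can be read from the spectra.

**Corollary 2.** *Let both subnetworks be vertex-transitive, and let $R_k=\operatorname{tr}(L_k^+)/n_k$. Assume $1+R_1\asymp1+R_2$, which is automatic for two copies of one graph. Then (2) holds with equality. Put $m^*=n_1n_2p^*$.*

*(a) If $m^*/(D\log N(T))\to\infty$ for every fixed $T\ge1$, there is an abrupt transition at $p^*$.*

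*(b) If $m^*/D\not\to\infty$, there is no abrupt transition.*

*In particular, if $N(T)$ is bounded for each fixed $T$, an abrupt transition exists if and only if $m^*/D\to\infty$.*

In the following examples the two subnetworks are copies of one graph, and $R=R_1=R_2$. The number $m^*$ is the expected number of external edges at $p^*$. The bounds (1) coincide, and $p^*/p_{\rm UB}\sim1+2R$.

- **Tori of side $\ell$ and fixed dimension $d$.** The eigenvalues are $\sum_a(2-2\cos(2\pi j_a/\ell))\asymp|j|^2/\ell^2$, for integer vectors $j\in(-\ell/2,\ell/2]^d$. Hence $\mu\sim4\pi^2/\ell^2$, $N(T)$ is bounded, and $D\asymp\sum_{j\ne0}|j|^{-4}$.
  - For $d=1$, we have $R\asymp\ell$ and $m^*\asymp D\asymp1$. There is no abrupt transition.
  - For $d=2$, we have $R\sim(\log\ell)/(2\pi)$ and $D\asymp1$. The transition is abrupt at $m^*\sim4\pi\log\ell\sim2\pi\log n$, whereas (1) gives $4\pi^2$.
  - For $d\ge3$, $R$ tends to $\int_{[0,1]^d}\big(\sum_a(2-2\cos2\pi x_a)\big)^{-1}dx$, and $m^*\asymp\ell^{d-2}\gg D$. The transition is abrupt. For $d=3$ this is Watson's integral, about $0.2527$, so $p^*\approx1.505\,p_{\rm UB}$.

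- **Planar $\ell\times\ell$ grids.** Here $\mu\sim\pi^2/\ell^2$, $N(T)$ and $D$ are bounded, and the cosine eigenvectors have entries $O(1/\ell)$. The grid is a spanning subgraph of the torus, so every $r_i$ is at least $(1-o(1))(\log\ell)/(2\pi)$. Summing reciprocal eigenvalues shows that the average of the $r_i$ has the same asymptotic value. Corollary 1 therefore applies with $|F|=o(n)$ and $\varepsilon=O(1/\log\ell)$. The transition is abrupt at $m^*\sim\pi\log\ell$.

- **Rectangular $a\times b$ tori, $a\ge b\ge3$.** Here $\mu\asymp a^{-2}$ and $R\asymp a/b+\log b$, while $D$ and $N(T)$ are bounded. So $m^*\asymp1+(b\log b)/a$. The transition is abrupt if and only if $a=o(b\log b)$.

- **Ring lattices with $k=o(n)$ neighbors on each side.** The eigenvalues have order $k\min\{1,(kj/n)^2\}$, for $|j|\le n_1/2$. Hence $N(T)$ is bounded, $m^*\asymp1+k^3/n$, and $D\asymp1+k^4/n^3$. The transition is abrupt if and only if $k\gg n^{1/3}$.

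- **Hypercubes of dimension $d$.** Here $\mu=2$, $R\to0$, $D\asymp n/d^2$ and $\log N(T)=O(d)$. The transition is abrupt at average external degree $2$.

- **Vertex-transitive expanders of bounded degree.** Here $m^*\asymp D\asymp n$. There is no abrupt transition.

## V. Two Counterexamples

### A. A smooth crossover caused by imbalance

Let subnetwork 1 consist of a clique and a star, each on $m$ nodes. Join the center of the star to $k=\lfloor\sqrt m\rfloor$ clique nodes. Let subnetwork 2 be a clique on $2m$ nodes.

Deleting the $k$ joining edges shows that $\lambda_3(L_1)\ge1$. The vector equal to $1/\sqrt{2m}$ on the clique and $-1/\sqrt{2m}$ on the star has energy $2k/m\to0$. It is therefore within $o(1)$ of a Fiedler vector $v$ of $L_1$. The eigenvalue equations at the leaves and clique nodes then give $v_i=(\pm1+o(1))/\sqrt{2m}$ uniformly. Summing the equations over the star gives $\mu\sim2k/m$. Thus $N(T)=3$ for large $m$ and $\varepsilon=O(1/(m\mu)+\mu)$, so (A) holds.

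For a leaf $i$, all but $O(1/m)$ of the squared norm of $\mathbf e_i$ lies in the eigenspace for eigenvalue $1$. Hence $r_i\to1$. In the same way, $r_i\to0$ on $V_2$ and on the clique nodes not adjacent to the center.

Take $p=tp_0$ with $t$ fixed. The compression of $\bar L/\mu$ to the span of $u,v$ tends to

$$\begin{pmatrix}3t/4&t/(4\sqrt2)\\ t/(4\sqrt2)&1+3t/8\end{pmatrix}.$$

The remaining modes in $\mathbf 1^\perp$ have energy at least $1\gg\mu$. Theorem 1 gives

$$q\ \to\ \frac12\left(1+\frac{8-3t}{\sqrt{(8-3t)^2+8t^2}}\right)\quad\text{in probability}.$$

The overlap has a deterministic limit, and that limit is a smooth function of $t$.

### B. The logarithm in (A)

Take two copies of a $k$-regular graph with $k\sim\frac12\log n$ and $\mu=k-O(\sqrt k)$. Such graphs exist, since the nontrivial adjacency eigenvalues of a random regular graph of this degree are $O(\sqrt k)$ with high probability [18]. Then $\varepsilon\to0$ and $\varepsilon\log N(T)=O(1)$. Corollary 1 gives $p^*\sim k/n_1$.

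At $p=0.9k/n_1$, some node has no external edge with probability tending to one. Fiedler's minimum-degree bound [19] then gives $\lambda_2(L)\le kn/(n-1)$. On the other hand, $np=1.8k$ and $\mathbb E|Lu-npu|^2\le2np$. Hence

$$q\le\frac{|Lu-npu|^2}{(np-\lambda_2(L))^2}\to0$$

in probability, although $p/p^*\to0.9$. So (A) cannot be weakened to $\varepsilon\log N(T)=O(1)$ in Theorem 2(a).

## VI. Conclusion

For sparse communities, the breakdown of spectral clustering depends on effective resistances as well as algebraic connectivities. The resistances can move the critical value by an unbounded factor, or replace the transition by a smooth crossover.

Two questions remain open. Our results concern $p=O(p_0)$, which is the whole range of $p$ in the dense setting of [1], and we make no claim when $p/p_0\to\infty$. Also, when $N(T)$ is unbounded, a factor $\log N(T)$ separates the two parts of Corollary 2.

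## VII. Appendix

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $\eta$, $t_0$ and the constants implicit in the hypotheses.

### A. Preliminaries

We use two results from [9, Theorems 5.1.1 and 6.1.1]. Let $X_a$ be independent symmetric $N\times N$ matrices with $\|X_a\|\le b$.

- *Matrix Chernoff.* If all $X_a\succeq0$, then $\mathbb E\|\sum X_a\|\le2\|\sum\mathbb EX_a\|+b\log N$.
- *Matrix Bernstein.* If all $\mathbb EX_a=0$, then $\mathbb E\|\sum X_a\|\le\big(2\|\sum\mathbb EX_a^2\|\log2N\big)^{1/2}+b\log2N$.

For $\sigma>0$, put

$$K=(L_0+\sigma I)^{-1},\qquad g_i=K_{ii},\qquad w_e=\frac1{1+g_i+g_j},\qquad\rho_\sigma=1+\min_ig_i .$$

The matrix $K$ is block diagonal, has nonnegative entries, and has row sums $1/\sigma$. For $e=(i,j)$ and $f=(i',j')$, it follows that

$$\Gamma_{ef}:=b_e^TKb_f=K_{ii'}+K_{jj'}\ge0,\qquad\sum_f\Gamma_{ef}=\frac n\sigma .$$

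The interaction of $e$ with the other external edges is $s_e=\sum_{f\ne e}\chi_f\Gamma_{ef}$. It is independent of $\chi_e$, and

$$\mathbb Es_e\le np/\sigma. \tag{4}$$

Let $S$ be the set of external edges present, and let $B$ have columns $b_e$ for $e\in S$. For any vectors $x,z$ and any $J\in\mathbb R^S$, completing squares gives

$$\begin{aligned}z^TK^{-1}z+|B^Tx|^2={}&2(x+z)^TBJ-J^T(I+B^TKB)J\\&+(z-KBJ)^TK^{-1}(z-KBJ)+|B^Tx-J|^2 .\end{aligned}$$

Since $\Gamma_{ef}\ge0$ and $2J_eJ_f\le J_e^2+J_f^2$, we obtain

$$z^TK^{-1}z+|B^Tx|^2\ge\sum_{e\in S}\Big[2J_e\,b_e^T(x+z)-(w_e^{-1}+s_e)J_e^2\Big]+\sigma|z-KBJ|^2. \tag{5}$$

In the setting of Theorem 1 we take $\sigma=T\mu$. We may assume that $\gamma$ is below a small constant, since the theorem is otherwise trivial. Then $T$ is large and $T\varepsilon\le\gamma$ is small.

The bound $\operatorname{tr}((L_0^+)^2)\ge\mu^{-2}$ gives $1/(n\mu)\le\varepsilon\rho$. The spectral decomposition of $L_0$ gives

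$$-\sigma\big((L_0^+)^2\big)_{ii}\le g_i-r_i\le\frac1{\eta n\sigma},\qquad\big((L_0+\mu I)^{-2}\big)_{ii}\le\frac1{\eta n\mu^2}+\big((L_0^+)^2\big)_{ii}.$$

Consequently,

$$w_e=(1+O(T\varepsilon))c_e,\qquad\rho_\sigma\ge\frac\rho2,\qquad\mu\big((L_0+\mu I)^{-2}\big)_{ii}\le C\varepsilon\rho. \tag{6}$$

### B. A lower bound on the energy

**Lemma 1.** *In the setting of Theorem 1, with $\gamma$ small and $\sigma=T\mu$, there is a random variable $\xi\ge0$ with $\mathbb E\xi\le C\sqrt\gamma$ and the following property. For every unit vector $x$, the vector $\phi=\sigma Kx$ satisfies*

$$\phi^T\bar L\phi\le x^TLx+\xi(\mu+x^TLx),$$

$$|x-\phi|^2\le\frac{x^TLx}\sigma,\qquad|\phi|^2\ge1-\frac{2x^TLx}\sigma .$$

*Proof.* Put $z=\phi-x$. Diagonalizing $L_0$ proves the last two inequalities, as well as the identity

$$x^TL_0x=\phi^T(L_0+L_0^2/\sigma)\phi+z^TK^{-1}z. \tag{7}$$

Define

$$Z=\sum_e\frac{\chi_e}{w_e^{-1}+s_e}\,b_eb_e^T .$$

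Drop the last term of (5) and optimize over $J$. With (7), this gives

$$x^TLx\ge\phi^T(L_0+Z)\phi .$$

The same optimization, with $x=0$ and $z$ arbitrary, gives

$$Z\preceq L_0+\sigma I. \tag{8}$$

Let $H=\mu I+L_0+L_0^2/\sigma$ and $\xi=\|H^{-1/2}(Z-pM)H^{-1/2}\|$. By (7), $\phi^TH\phi\le\mu+x^TLx$. This proves the first inequality, and it remains to bound $\mathbb E\xi$.

*Slow modes.* Write $\Pi=\Pi_{T^2}$ and $N=N(T^2)$, and set

$$Y_e=\rho^{-1}\,\Pi H^{-1/2}b_eb_e^TH^{-1/2}\Pi\succeq0 .$$

Since $T\ge2$, we have $H\succeq(L_0+\mu I)^2/\sigma$. Also $H\succeq\mu I$. Using (6),

$$\|Y_e\|\le CT\varepsilon,\qquad\Big\|p\sum_eY_e\Big\|\le\frac{np}{\mu\rho}\le t_0 .$$

The matrix $\Pi H^{-1/2}(Z-pM)H^{-1/2}\Pi$ equals

$$\sum_e(\chi_e-p)\rho w_eY_e+p\sum_e\rho(w_e-c_e)Y_e-\sum_e\chi_e\,\rho w_e\frac{w_es_e}{1+w_es_e}\,Y_e .$$

Note that $\rho w_e\le2$. By matrix Bernstein, the first sum has expected norm at most $C\sqrt\gamma$. By (6), the second has norm at most $C\gamma$. The third has norm at most $C\|G\|$, where

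$$G=\sum_e\chi_e\min(1,s_e/\rho)\,Y_e .$$

To bound $G$, color all pairs $e$ red or blue, independently and uniformly. Let $s_e'$ be the part of $s_e$ coming from pairs whose color differs from that of $e$. Given $\chi$, the variables $s_e'$ and $s_e-s_e'$ have the same law. Subadditivity therefore gives

$$\min(1,s_e/\rho)\le2\,\mathbb E_{\rm color}\min(1,s_e'/\rho).$$

By Jensen's inequality and the symmetry of the colors,

$$\mathbb E\|G\|\le4\,\mathbb E\Big\|\sum_{e\ \rm red}\chi_e\min(1,s_e'/\rho)\,Y_e\Big\| .$$

Given the colors and the blue variables, these summands are independent. Their conditional means sum to at most

$$\sum_f\chi_fX_f,\qquad\text{where }X_f=\frac p\rho\sum_e\Gamma_{ef}Y_e .$$

Since $(p/\rho)\sum_e\Gamma_{ef}\le t_0/T$, we have $\|X_f\|\le C\varepsilon$ and $\|p\sum_fX_f\|\le t_0^2/T$. Apply matrix Chernoff first conditionally, and then to $\sum_f\chi_fX_f$. This yields

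$$\mathbb E\|G\|\le C\big(T^{-1}+T\varepsilon\log N\big)=C\gamma .$$

*Fast modes.* Put $\Pi'=I-\Pi$. Every $X\succeq0$ satisfies

$$\|X-\Pi X\Pi\|\le\|\Pi'X\Pi'\|+2\|\Pi X\Pi\|^{1/2}\|\Pi'X\Pi'\|^{1/2}.$$

For $X=H^{-1/2}ZH^{-1/2}$, inequality (8) gives

$$\|\Pi'X\Pi'\|\le\sup_{\lambda>T\sigma}\frac{\lambda+\sigma}{\lambda+\lambda^2/\sigma}\le\frac1T,$$

and the slow-mode estimate gives $\mathbb E\|\Pi X\Pi\|\le C$. For $X=pH^{-1/2}MH^{-1/2}$, we have $\|X\|\le t_0$ and $\|\Pi'X\Pi'\|\le t_0/T^2$. In both cases $\mathbb E\|X-\Pi X\Pi\|\le C/\sqrt T$. Hence $\mathbb E\xi\le C\sqrt\gamma$. ∎

### C. An upper bound on the energy

For $\tau>0$, define

$$\Psi_\tau(\phi)=\min_x\big\{x^TLx+\tau|x-\phi|^2\big\}=\phi^T\tau L(L+\tau I)^{-1}\phi .$$

The next lemma needs no assumption on $\varepsilon$.

**Lemma 2.** *Let $\phi$ be a deterministic unit vector, and let $0<\tau<\sigma$ and $0<\delta\le1/8$. Then*

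$$\big(\mathbb E\Psi_\tau(\phi)\big)^{1/2}\le\Big[\phi^TL_0\phi+\frac{|L_0\phi|^2}{\sigma-\tau}+\frac p{1-3\delta}\sum_ew_e(b_e^T\phi)^2\Big]^{1/2}+\frac{2np}{\rho_\sigma\sqrt{\sigma\delta}} .$$

*If $L_0\phi=0$, one may take $\tau=\sigma$ and omit the second term in the brackets.*

*Proof.* Call $e\in S$ *isolated* if $s_e\le\delta\rho_\sigma$, and *crowded* otherwise. Let $U$ be the set of endpoints of crowded edges. By the definition of $s_e$,

$$K_{al}\le\delta\rho_\sigma\quad\text{whenever $a$ is an endpoint of an isolated edge and }l\in U. \tag{9}$$

*Isolated edges.* Let $K^U$ be the inverse of the principal submatrix of $L_0+\sigma I$ on the complement of $U$, extended by zero. The vector $f=(K-K^U)\mathbf e_a$ satisfies $(L_0+\sigma I)f=0$ off $U$, and equals $K\mathbf e_a$ on $U$. The maximum principle gives $0\le f\le\max_{l\in U}K_{al}$, with $f=0$ if $U$ is empty. Thus $0\le K^U\le K$ entrywise. By (9), $K^U_{aa}\ge g_a-\delta\rho_\sigma$ at the endpoints of isolated edges.

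Let $B_0$ have columns $b_e$ for the isolated edges. In row $e$ of $I+B_0^TK^UB_0$, the diagonal entry is at least $w_e^{-1}-2\delta\rho_\sigma$. The other entries are nonnegative and sum to at most $\delta\rho_\sigma$. Since $w_e^{-1}\ge\rho_\sigma$,

$$I+B_0^TK^UB_0\succeq(1-3\delta)\operatorname{diag}(w_e^{-1}).$$

Set

$$J=(I+B_0^TK^UB_0)^{-1}B_0^T\phi,\qquad z=K^UB_0J,\qquad x'=\phi-z .$$

Then $x'=\phi$ on $U$ and $B_0^Tx'=J$. Moreover,

$$z^T(L_0+\sigma I)z+|J|^2=\phi^TB_0J\le\frac1{1-3\delta}\sum_{e\in S}w_e(b_e^T\phi)^2 .$$

Let $\mathcal F(x)=x^TL_0x+|B_0^Tx|^2+\tau|x-\phi|^2$. This is the objective defining $\Psi_\tau$, without the crowded edges. Using $-2z^TL_0\phi\le|L_0\phi|^2/(\sigma-\tau)+(\sigma-\tau)|z|^2$, we get

$$\mathcal F(x')\le\phi^TL_0\phi+\frac{|L_0\phi|^2}{\sigma-\tau}+\frac1{1-3\delta}\sum_{e\in S}w_e(b_e^T\phi)^2. \tag{10}$$

If $L_0\phi=0$, there is no cross term to bound.

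*Crowded edges.* Put

$$\mathcal R=\frac1{\rho_\sigma}\sum_{(i,j)\ \rm crowded}(\phi_i^2+\phi_j^2).$$

By (4) and Markov's inequality, a given pair is present and crowded with probability at most $np^2/(\sigma\delta\rho_\sigma)$. Since $\sum_e(\phi_i^2+\phi_j^2)\le n$,

$$\mathbb E\mathcal R\le\frac{(np)^2}{\rho_\sigma^2\,\sigma\delta}. \tag{11}$$

We claim that

$$\Psi_\tau(\phi)^{1/2}\le\mathcal F(x')^{1/2}+2\mathcal R^{1/2}. \tag{12}$$

If $\rho_\sigma\le2$, take $x=x'$. The crowded edges contribute at most $2\rho_\sigma\mathcal R\le4\mathcal R$, which proves (12).

If $\rho_\sigma>2$, then $g_l\ge\rho_\sigma/2$ for every $l$, and so $g_l-\delta\rho_\sigma\ge3g_l/4$. With all operations taken entrywise, define

$$h^{(l)}=|\phi_l|\,\frac{(K\mathbf e_l-\delta\rho_\sigma\mathbf 1)_+}{g_l-\delta\rho_\sigma}\quad(l\in U),\qquad h=\max_{l\in U}h^{(l)},$$

where $h=0$ if $U$ is empty. Truncation does not increase the quadratic form of $L_0+\sigma I$, whose value at $K\mathbf e_l$ is $g_l$. Its value at $h^{(l)}$ is therefore at most $4\phi_l^2/\rho_\sigma$.

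For all nodes $a,b$, we have $(h_a-h_b)^2\le\sum_l(h^{(l)}_a-h^{(l)}_b)^2$ and $h_a^2\le\sum_l(h_a^{(l)})^2$. Hence

$$h^T(L_0+\sigma I)h\le4\mathcal R .$$

Furthermore, $h_l\ge|x_l'|$ for $l\in U$. By (9), $h$ vanishes at the endpoints of isolated edges.

Now set $x_a=\operatorname{sign}(x_a')(|x_a'|-h_a)_+$. Then $x=0$ on $U$, so the crowded edges contribute nothing, and $B_0^Tx=B_0^Tx'$. Also,

$$|x_a-x_b|\le|x_a'-x_b'|+|h_a-h_b|,\qquad|x_a-\phi_a|\le|x_a'-\phi_a|+h_a .$$

The triangle inequality gives (12).

The lemma follows from (10)–(12) and Minkowski's inequality. ∎

### D. Proof of Theorem 1

Write $\lambda=\lambda_2(L)$ and $\bar\lambda=\lambda_2(\bar L)$, and let $\bar y$ be a Fiedler vector of $\bar L$. We have

$$\bar\lambda\le u^T\bar Lu\le t_0\mu,\qquad|L_0\bar y|=|(\bar\lambda I-pM)\bar y|\le t_0\mu .$$

Put $\sigma=T\mu$, $\tau=\sigma/2$ and $\lambda'=\tau\lambda/(\tau+\lambda)$. Since $\bar y\perp\mathbf 1$, we have $\lambda'\le\Psi_\tau(\bar y)$. Lemma 2 with $\delta=T^{-1/3}$, together with (6), gives

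$$\mathbb E\lambda'\le\bar\lambda+C\gamma^{1/3}\mu. \tag{13}$$

Apply Lemma 1 to $x=y$. The vector $\phi=\sigma Ky$ is orthogonal to $\mathbf 1$, so

$$0\le\phi^T(\bar L-\bar\lambda I)\phi\le\lambda-\bar\lambda+\xi(\mu+\lambda)+\frac{2\lambda\bar\lambda}\sigma. \tag{14}$$

It follows that $(\bar\lambda-\lambda)_+\le C(\xi+1/T)\mu$. The map $a\mapsto\tau a/(\tau+a)$ is increasing and 1-Lipschitz, and it moves $\bar\lambda$ by at most $C\mu/T$. So the same bound holds for $(\bar\lambda-\lambda')_+$. With (13),

$$\mathbb E|\lambda'-\bar\lambda|=\mathbb E(\lambda'-\bar\lambda)+2\,\mathbb E(\bar\lambda-\lambda')_+\le C\gamma^{1/3}\mu .$$

We may assume $\theta\ge\gamma^{1/3}\ge1/T$. By Markov's inequality, with probability at least $1-C\gamma^{1/3}/\theta$, both $|\lambda'-\bar\lambda|\le\theta\mu$ and $\xi\le\theta$.

On this event, $\lambda=\lambda'/(1-\lambda'/\tau)=\lambda'+O(\mu/T)$. Hence $|\lambda-\bar\lambda|\le C\theta\mu$. Then (14) gives $s\mu|Q_s\phi|^2\le C\theta\mu$, and Lemma 1 gives $|y-\phi|^2\le C\theta$. Thus $|Q_sy|^2\le C\theta/s$ for all $s\in(0,1]$. Replacing $\theta$ by $\theta/C$ completes the proof. ∎

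### E. Proof of Theorem 2

*(a)* Let $p=tp^*$ with $t$ bounded, and put $\alpha=n\bar cp$. Concavity gives

$$\beta(p)-\alpha\ge(1-t)\mu\ \ \text{if }t\le1,\qquad\beta(p)-\alpha\le-(t-1)\mu\ \ \text{if }t\ge1. \tag{15}$$

Let $\tilde u=u-pL_0^+Mu$. Then $\tilde u\perp\mathbf 1$ and $|\tilde u-u|=O(\zeta)$. Since $L_0L_0^+=P$ and $Mu=n\bar cu+PMu$,

$$|(\bar L-\alpha I)\tilde u|=|(pM-\alpha I)(\tilde u-u)|=o(\mu). \tag{16}$$

Suppose that $t$ has a limit below $1$. By (15) and the Courant–Fischer theorem,

$$\bar\lambda\le\alpha,\qquad\lambda_3(\bar L)\ge\beta(p)\ge\alpha+(1-t)\mu .$$

So (16) gives $u=\pm\bar y+o(1)$, and Theorem 1 gives $y=\pm\bar y+o_P(1)$. Hence $q\to1$.

Suppose that $t$ has a limit above $1$. Then $\bar\lambda\le\beta(p)\le\alpha-(t-1)\mu$. For a sufficiently small fixed $s>0$, (16) gives $|u-Q_su|\to0$. Theorem 1 gives $|Q_sy|\to0$ in probability. Hence $q\to0$.

For the eigenvalue, write $\bar y=au+x$ with $x\in W$. We have $|L_0x|=O(\mu)$, so

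$$p\,x^TMu=(L_0x)^T(pL_0^+Mu)=o(\mu).$$

Thus $\bar\lambda\ge\min\{\alpha,\beta(p)\}-o(\mu)$. The variational principle gives $\bar\lambda\le\min\{\alpha,\beta(p)\}$. Theorem 1 transfers the estimate to $\lambda_2(L)$.

*(b)* Pass to a subsequence on which $\zeta$ is bounded below. Let $p=tp_0$ with $t\le1/2$. Then $\bar\lambda\le\mu/2$ and $\lambda_3(\bar L)\ge\mu$. Writing $\bar y=au+x$ as above, Theorem 1 gives $1-q=|x|^2+o_P(1)$.

The eigenvalue equation yields

$$x=L_0^+(\bar\lambda I-pM)\bar y=-a\,pL_0^+Mu+L_0^+(\bar\lambda I-pM)x .$$

Since $\|L_0^+(\bar\lambda I-pM)\|\le t$, the first expression gives $|x|\le t$, and so $a^2\ge3/4$. The second gives $(1+t)|x|\ge|a|t\zeta$. Therefore

$$t\zeta/2\le|x|\le t .$$

We have proved two facts:

1. If $p=o(p_0)$, then $q\to1$.
2. If $p=tp_0$ with $t>0$ small and fixed, then $q$ does not tend to $1$ along any subsequence.

These facts exclude an abrupt transition at any $\hat p$. Indeed, pass to a subsequence on which $\hat p/p_0\to b\in[0,\infty]$. If $b=0$, the choice $p=2\hat p$ contradicts the first fact. If $b>0$, the choice $p=tp_0$ with a small $t<b$ contradicts the second. ∎

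### F. Proof of Theorem 3

Take $\sigma=\tau=\mu$. Then

$$\frac{r_i}2\le g_i\le r_i+\frac1{\eta n\mu},\qquad\frac1{n\mu}\le\max_ir_i .$$

Hence $\rho_\sigma\asymp\rho$ and $w_e\asymp1/\rho$ uniformly. Let $p=tp_0$ with $t$ small, and put $\Omega=p\kappa^2\sum_ew_e\asymp t\mu$. Lemma 2 with $\phi=u$ and $\delta=t^{1/3}$ gives

$$\mathbb E\Psi_\mu(u)\le\Omega+Ct^{4/3}\mu. \tag{17}$$

*Upper bound.* With $\lambda=\lambda_2(L)$, we have $\mu|Py|^2\le y^TL_0y\le\lambda$. Therefore

$$1-q\le\min\Big(1,\frac\lambda\mu\Big)\le\frac{2\lambda}{\mu+\lambda}\le\frac{2\Psi_\mu(u)}\mu .$$

By (17), $\mathbb E(1-q)\le Ct$.

*Lower bound.* The minimizer defining $\Psi_\mu(u)$ is $x=\mu(L+\mu I)^{-1}u$. Put $z=u-x$. Since $L_0u=0$, the left side of (5) equals $\Psi_\mu(u)$. Choose $J_e=\kappa w_e$ there, and write

$$z_1=KBJ=\kappa\sum_e\chi_ew_eKb_e .$$

By (4), the sum in (5) has expectation

$$p\kappa^2\sum_e\big(w_e-w_e^2\,\mathbb Es_e\big)\ge(1-Ct)\,\Omega .$$

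Comparison with (17) gives

$$\mathbb E|z-z_1|^2\le Ct^{4/3}.$$

The second moment of $Pz_1$ is at least its variance. We also have

$$\sum_e|PKb_e|^2\ge\eta n\operatorname{tr}(PK^2)\ge\frac{\eta nD}{4\mu^2}.$$

Using $p\le t$ and $n\mu\rho=O(D)$,

$$\mathbb E|Pz_1|^2\ge p(1-p)\kappa^2\sum_ew_e^2|PKb_e|^2\ge\frac{t\,D}{Cn\mu\rho}\ge\frac tC .$$

For small $t$, the triangle inequality in $L^2$ now gives $\mathbb E|Px|^2=\mathbb E|Pz|^2\ge t/C$.

Finally, write $u=(u^Ty)y+u'$, so that $|u'|=|Py|=\sqrt{1-q}$. The matrix $\mu(L+\mu I)^{-1}$ is a contraction with eigenvector $y$. Hence $|Px|\le2\sqrt{1-q}$, and $\mathbb E(1-q)\ge t/C$.

The two facts at the end of Appendix E therefore hold, and they exclude an abrupt transition. ∎

### G. Proof of Corollaries 1 and 2

For Corollary 1, put $c=1/(1+R_1+R_2)$ and $\Delta=M-c\Lambda$. Since $(\Pi_T)_{ii}\ge1/n$, we have $|F|=o(n)$. It follows that $c\asymp1/\rho$ and $\|\Delta\|=O(n/\rho)$.

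Let $\psi$ be a unit vector in the range of $\Pi_T$, with $T$ fixed. By Cauchy–Schwarz,

$$|\Delta\psi|^2\le n\sum_e(c_e-c)^2(b_e^T\psi)^2 .$$

For pairs avoiding $F$, we have $c_e-c=o(1/\rho)$ uniformly. Over pairs meeting $F$, the sum of $(b_e^T\psi)^2$ is at most $2n\sum_{i\in F}\psi_i^2+2|F|=o(n)$. Hence

$$\|\Delta\Pi_T\|=o(n/\rho).$$

Applying this to $u$ gives $\zeta\to0$ and $\bar c\sim c$.

Let $p=O(p_0)$, and let $x$ be a unit minimizer on $W$ for either $L_0+pM$ or $L_0+pc\Lambda$. Then $x^TL_0x=O(\mu)$, so $|(I-\Pi_T)x|^2=O(1/T)$. It follows that $p|x^T\Delta x|\le(o(1)+O(1/T))\mu$. Since $T$ is arbitrary,

$$\beta(p)-n\bar cp=\min_k\{\lambda_2(L_k)-n_kcp\}+o(\mu).$$

This proves (2), and also $p^*\asymp p_0$. Under (A), Theorem 2(a) applies.

For Corollary 2, the diagonals of $L_k^+$ and $(L_k^+)^2$ are constant. Thus $M=c\Lambda$, and (2) is exact. Moreover, $m^*\asymp n\mu\rho$ and $\varepsilon\asymp D/m^*$. Part (a) follows from Corollary 1. Part (b) follows from Theorem 3, applied along a subsequence on which $m^*/D$ is bounded. ∎
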